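# Optimal Attack and Defense for Non-Parametric Two-Sample Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Small $\ell_\infty$ perturbations of the data defeat widely used non-parametric two-sample tests (TSTs), and the known analysis of this failure degrades with the dimension as $\sqrt d$. This paper determines how much of the failure is unavoidable. Suppose that two distributions differ by a margin $\delta$ on $k$ unknown modes, and that an adversary who sees the data moves each point by at most $\eta\delta$. Up to factors $k^{o(1)}$ and $\log(2d)$, the best possible TST needs

$$\min\{\,k^{2/3}+k\eta\sqrt d,\ \ k^{4/5}+k\sqrt\eta\,\}$$

samples. Thus the factor $\sqrt d$ affects every test, but only until the cost reaches a ceiling that does not depend on the dimension. First, we construct one attack that provably fools all valid TSTs below this sample size. Second, we construct a certified defense that succeeds above it. The dimension-free part of the defense works in every separable metric space. The same methods show that, even without an attack, the optimal exponent for data with $k$ unknown clusters is $4/5$, whereas it is $2/3$ for known clusters.

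## 1. Introduction

A non-parametric two-sample test (TST) decides whether two samples share a distribution, without assuming a model for it (Gretton et al., 2012). Xu et al. (2022) showed that imperceptible perturbations of one sample destroy the power of six standard TSTs. They proposed an ensemble attack, intended to work regardless of the test, and a defense based on adversarially trained kernels. In their analysis, an $\ell_\infty$ budget $\epsilon$ enters as $\epsilon\sqrt d$, which is large for images.

However, these findings concern particular tests. They leave open whether the factor $\sqrt d$ comes from the kernels or from the problem, whether one attack can fool every test, and how much data a provable defense needs. We answer these questions when the difference between the distributions is carried by $k$ modes at unknown locations. No density or smoothness is assumed. The answer is the sample complexity in Theorem 1.

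First, we construct an attack that is TST-agnostic in a strict sense (details in Section 3). It changes only the second sample, and the result is statistically close to a pair drawn under the null. It works even when 99% of the second distribution lies visibly far from the support of the first. Its main ingredient is an exact telescoping identity for Gaussian clouds with different covariances. The identity shrinks a discrepancy of size $\delta$ between pairs of points to one of size about $\delta/\sqrt d$.

Second, we construct a matching defense (details in Section 4). Counting close pairs is optimal in moderate dimension. In high dimension we count triples, using sample points as landmarks. This removes all dependence on the geometry, so it also covers perturbations measured in Wasserstein or edit distance. Its analysis rests on a quantitative differentiation lemma for arbitrary metric spaces.

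Lastly, we apply both constructions to benign data (in Section 5). For $k$ clusters with unknown centers, the earlier bound of Do Ba et al. (2011) is near-linear in $k$. For clusters narrower by a factor $k^{o(1)}$, we obtain $k^{4/5+o(1)}$ and show that this exponent is optimal in $\ell_\infty$.

## 2. Non-Parametric Two-Sample Tests under Attack

This section sets up the problem and states the main result. Earlier work and the origins of our techniques are discussed in Appendix C.

### 2.1. Problem Formulation

The data space is $\mathbb R^d$ with the $\ell_q$ distance, $q\in[2,\infty]$, unless a general metric space is specified. Put $D=d^{1/2-1/q}$, so that $D=\sqrt d$ for $q=\infty$. A *benign pair* consists of independent samples $S_P\sim P^n$ and $S_Q\sim Q^n$. A possibly randomized TST has *level* $\alpha$ if, whenever $P=Q$, it rejects a benign pair with probability at most $\alpha$.

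**Definition 1.** An *attack of budget $\epsilon$* is a randomized map that sees the whole benign pair and moves each point by at most $\epsilon$. It may depend on $P$, $Q$ and the test. It is *one-sided* if it leaves $S_P$ unchanged.

The attacks of Xu et al. (2022) are one-sided. We count all data given to the test, including data used to train it, as exposed to the attack.

Fix a margin $\delta>0$ and a mass $\rho\in(0,1)$. Write $\eta=\epsilon/\delta$ and $A^\delta=\{x:\operatorname{dist}(x,A)\le\delta\}$.

**Definition 2.** The class $\mathcal A_k(r)$ consists of the pairs $(P,Q)$ for which

$$Q(A)\ge P(A^\delta)+\rho$$

for some union $A$ of at most $k$ Borel sets, called *modes*, each of diameter at most $r$.

Nothing else is assumed about $P$ and $Q$. The gap $\sup_A\{Q(A)-P(A^\delta)\}$ is the quantity that governs optimal robust classification (Bhagoji et al., 2019; Pydi & Jog, 2020). For example, if $Q$ has $k$ atoms and the data have diameter one, then $W_1(P,Q)\ge\delta+\rho$ implies $(P,Q)\in\mathcal A_k(0)$ by Strassen's theorem.

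### 2.2. Sample Complexity

Fix $\alpha\in(0,1/4]$ and assume $k\ge16$. Let $n^*$ be the least $n$ for which some level-$\alpha$ TST has power at least $1-\alpha$ on all of $\mathcal A_k(r)$ under every one-sided attack of budget $\epsilon$. Define

$$N=\min\{\,k^{2/3}+k\eta D,\ \ k^{4/5}+k\sqrt\eta\,\}.$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\rho$.

**Theorem 1.** *For all $d\ge1$, $q\in[2,\infty]$ and $0\le r\le\epsilon\le\rho\delta/25$,*

$$\frac{c\,N}{\log(2d)}\ \le\ n^*\ \le\ k^{C/\log\log k}\,N .$$

The theorem follows from Theorem 2 with $\gamma=1/4$ and Theorem 3.

**Remark 1.** For $\ell_\infty$ attacks and $d$ at most polynomial in $k$, Theorem 1 determines the exponent of $n^*$. There are three regimes.

| Range of $\eta\sqrt d$ | $n^*$ up to $k^{o(1)}$ | Effect of the dimension |
|---|---|---|
| below $k^{-1/3}$ | $k^{2/3}$ | none; this is the benign rate |
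| from $k^{-1/3}$ to $k^{-1/5}+\sqrt\eta$ | $k\eta\sqrt d$ | every test pays $\sqrt d$ |
| above $k^{-1/5}+\sqrt\eta$ | $k^{4/5}+k\sqrt\eta$ | no further cost |

For $\ell_2$ attacks, the rate is $k^{2/3}+k\eta$ in every dimension. The curse of dimensionality therefore comes from the non-Euclidean shape of the attack.

## 3. Adversarial Attacks Against All TSTs

In this section, we state the lower bound and then describe the attack behind it.

### 3.1. Theoretical Analysis

**Theorem 2.** *For every $\gamma,\rho\in(0,1)$ there is $c>0$ with the following property. If $\eta\le1$ and $1\le n\le cN/\log(2d)$, there is a single one-sided attack of budget $\epsilon$ such that every level-$\alpha$ TST has power at most $\alpha+\gamma$ under this attack for some $(P,Q)$ satisfying:*

1. *$P$ and $Q$ together have at most $k$ support points;*
2. *at least $\rho$ of the mass of $Q$ is at distance more than $\delta$ from the support of $P$.*

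The proof is in Appendix B.2.

**Remark 2.** The attack uses only the observed pair and the parameters in the theorem. It knows neither the test nor the realized $(P,Q)$. Hence no choice of kernel, training procedure or valid ensemble can evade it.

### 3.2. Generation of Adversarial Pairs

The hard distributions consist of order $k$ distant *cells*. When $n\ll k$, about $n^2/k$ cells receive two points and about $n^3/k^2$ receive three. Our first task is to make the pairs almost uninformative.

Fix a scale $\sigma>0$, which will be of order $\delta$. Put

$$L=\lfloor\log_2d\rfloor,\qquad M=L+2,\qquad \omega_l=(1-1/M)^{-l}\in[1,e]\quad(0\le l\le L).$$

For $S\subset\{1,\dots,d\}$, let $g_S$ have independent standard Gaussian entries on $S$ and zeros elsewhere. Let $\Gamma_l$ be the law of $\sigma2^{-l/2}g_S$, where $S$ is uniform among the sets of size $2^l$. Write $[x]$ for the point mass at $x$.

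A cell carries two random probability measures $P_c,Q_c$, placed around an independent center $u$.

- **Type 0.** Set $P_c=[u]$ and $Q_c=[u+v]$, where $v\sim\Gamma_0$. These cells carry the visible difference.
- **Type $l$, $1\le l\le L$.** Draw a uniform pair of disjoint sets $S,S'$ of size $2^{l-1}$. Let $P_c$ be uniform on $M$ points $u+\sigma2^{-l/2}g_S$, and let $Q_c$ be uniform on $M$ points $u+\sigma2^{-l/2}g_{S'}$. Each point uses fresh Gaussian entries.

For type $l$, let $\mathcal D_l^{\times}$ be the law of $y-x$ for independent draws $x\sim P_c$ and $y\sim Q_c$, averaged over the cell. Let $\mathcal D_l^{=}$ be the corresponding law when both draws come from $P_c$.

**Lemma 1.** *We have $\mathcal D_l^\times=\Gamma_l$, and the difference of two draws from $Q_c$ has law $\mathcal D_l^=$. Moreover,*

$$\sum_{l=0}^L\omega_l\mathcal D_l^\times=\omega_L\Gamma_L+\sum_{l<L}\omega_l\Gamma_l,\qquad \sum_{l=0}^L\omega_l\mathcal D_l^{=}=\omega_L[0]+\sum_{l<L}\omega_l\Gamma_l ,$$

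*and $\mathbb E_{v\sim\Gamma_L}\|v\|_q\le2\sigma\sqrt M/D$.*

The proof is in Appendix B.1.

**Remark 3.** By Lemma 1, the attacker needs to move each pair only about $\delta/D$, and each triple about $\delta$. These distances may still exceed $\epsilon$. We therefore add cells with $P_c=Q_c$ that emit configurations all along the required paths. Advancing every such configuration by one step of length at most $\epsilon$ has the same statistical effect as moving one configuration the whole way. Up to logarithms, this hides $n\eta D$ pairs and $n\eta$ triples, while sampling noise hides $\sqrt n$ of either. Comparing these numbers with $n^2/k$ and $n^3/k^2$ explains the four terms of $N$.

## 4. Defending Non-Parametric TSTs

In this section, we build statistics that detect pairs and triples and that no attack can change by much.

Let $m$ be the largest power of two with $m\le n/3$, and put $\ell=1+\log_2m$. Take disjoint batches $X,X'$ from $S_P$ and $Y,Y',Z$ from $S_Q$, each of size $m$. For $t\in\{1,2,4,\dots,m\}$, split the indices into $m/t$ blocks $I$ of size $t$. Write $X_I$ for the points of $X$ in block $I$, and similarly for the other batches. Put $\psi=\min\{m/k,1\}$.

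### 4.1. Euclidean Hashing as a First Defense

Let $\kappa=\lceil\log_2(4k/\rho)\rceil$. We use the random hash of Datar et al. (2004),

$$h(x)=\big(\lfloor\langle g_i,x\rangle/\delta+u_i\rfloor\big)_{i\le\kappa},$$

with independent $g_i\sim\mathcal N(0,\mathrm{Id})$ and $u_i$ uniform on $[0,1]$. For a hash value $v$, let

$$o_I(v)=\mathbb 1\{v\in h(Y_I)\}-\mathbb 1\{v\in h(X_I)\},$$

and define $o_I'$ in the same way from $X',Y'$. The *hash statistic* is

$$H_t=\mathbb E_h\Big[\frac1m\sum_I\sum_v o_I(v)\,o'_I(v)\Big].$$

**Proposition 1.** *For a benign pair from $(P,Q)\in\mathcal A_k(0)$, some $t$ satisfies $\mathbb EH_t\ge\rho^4\psi/(2000\,\ell)$.*

The proof is in Appendix B.3.

### 4.2. Landmarks as a Dimension-Free Defense

This subsection applies to any separable metric space. Let $J$ be the least integer with

$$\sqrt J\ge32/\rho,\qquad J\ge12/\alpha,\qquad J^{J/8}\ge16k/\rho .$$

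Put $\theta=\rho/48$ and $r_j=\delta\theta^j$ for $1\le j\le J$. Since $J=O(\log k/\log\log k)$, we have $\theta^{-J}\le k^{C/\log\log k}$.

The points of $Z$ serve as landmarks. Fix $t$ and $j$. For a landmark $z$ in block $I$, set

$$a(z)=\Big(1-\frac{\operatorname{dist}(z,Y_I)}{r_j}\Big)_+-\Big(1-\frac{\operatorname{dist}(z,X_I)}{r_j}\Big)_+ ,$$

and define $a'(z)$ from $X',Y'$. If the nearest other landmark of the block is at distance $s$, let $w(z)=\min\{1,(s/r_j-2)_+\}$. For $t=1$, let $w(z)=1$. The *landmark statistic* is

$$T_{t,j}=\frac1m\sum_{z\in Z}w(z)\,a(z)\,a'(z).$$

Given $Z$, each term has nonnegative mean, whatever the metric. The difficulty is to show that enough terms have large mean. In a general metric space, an excess of mass on a set need not show up in balls of a prescribed radius. The next lemma shows that $J$ radii suffice.

Let $B(z,s)$ be the closed ball, let $f_{z,j}(x)=(1-\operatorname{dist}(x,z)/r_j)_+$, and put $\bar P=P+Q$. We write $\mu f$ for $\int f\,d\mu$. Call $z$ *revealing at scale $j$* if

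$$\bar P(B(z,3r_j))\ge\frac{\rho}{8k}\qquad\text{and}\qquad (Q-P)f_{z,j}\ge\frac1J\,\bar P(B(z,3r_j)).$$

**Lemma 2.** *If $(P,Q)\in\mathcal A_k(r_J/2)$, the points that are revealing at some scale have $Q$-mass at least $\rho/2$.*

**Proposition 2.** *For a benign pair from $(P,Q)\in\mathcal A_k(r_J/2)$, there are $t,j$ such that, with probability at least $1-8J\ell/(\rho m)-4/J$,*

$$\mathbb E[T_{t,j}\mid Z]\ge\frac{\rho\,\psi^2}{128\,J^5\ell}.$$

The proofs are in Appendix B.4.

**Remark 4.** The landmark signal is of order $\psi^2$ and the hash signal is of order $\psi$, up to logarithms. In exchange for the weaker signal, the effect of an attack on $T_{t,j}$ contains no factor $D$.

### 4.3. A Certified Ensemble

To cover $N\ge k^{1-o(1)}$, we add a plug-in statistic. Let $f_S(x)=(1-\operatorname{dist}(x,S)/\delta)_+$ and

$$G=\max_{S\subset Z,\ 1\le|S|\le k}\ \frac1m\sum_{i=1}^m\big(f_S(Y_i)-f_S(X_i)\big).$$

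**Algorithm 1 (Certified Ensemble).** The input is a pair and a certified budget $\epsilon_0=\eta_0\delta\ge0$. Put

$$\xi=\sqrt{8\log(3\ell J/\alpha)/m},\qquad \xi'=\sqrt{2(k\log m+\log(3/\alpha))/m}.$$

Reject if any of the following holds for some $t,j$:

$$H_t>\xi+8\kappa D\eta_0,\qquad T_{t,j}>\xi+10\,\theta^{-j}\eta_0,\qquad G>\xi'+4\eta_0 .$$

**Theorem 3.** *Algorithm 1 has the following guarantees, even if both samples are attacked.*

1. *For all $n\ge3$ and $P=Q$, it rejects with probability at most $\alpha$ under every attack of budget $\epsilon_0$.*
2. *If $\epsilon_0\le\epsilon\le\rho\delta/25$ and $n\ge k^{C/\log\log k}N$, it has power at least $1-\alpha$ on $\mathcal A_k(\epsilon)$ under every attack of budget $\epsilon$.*
3. *With $H_t$ omitted, both claims hold in every separable metric space, with $N$ replaced by $k^{4/5}+k\sqrt\eta$.*

The proof is in Appendix B.5.

**Remark 5.** With $\epsilon_0=0$, one deterministic test attains the optimal exponent for all budgets at once, including $\epsilon=0$. At the level of exponents, robust power thus costs no benign power. This agrees with an empirical observation of Xu et al. (2022) on image data.

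## 5. Benign Tests with Unknown Modes

In high dimension, the spread of the data within a mode can hide pairs just as an attacker does.

**Theorem 4.** *Let $\epsilon=0$.*

1. *If $r\le\delta k^{-C/\log\log k}$, then $n^*\le k^{4/5+C/\log\log k}$ in every separable metric space.*
2. *For every $0<r\le\delta$, there is $d\le C(k\delta/r)^5$ such that $n^*\ge ck^{4/5}/\log(k\delta/r)$ in $(\mathbb R^d,\ell_\infty)$. This remains true if both supports are covered by $k$ sets of diameter at most $r$ under the alternative.*

The proof is in Appendix B.6.

**Remark 6.** If the data lie in $k$ known clusters, the problem is discrete closeness testing, and $\Theta(k^{2/3})$ samples are necessary and sufficient (Valiant, 2011; Chan et al., 2014). Theorem 4 shows that not knowing the clusters has a polynomial cost, although testing remains much cheaper than learning them.

## 6. Conclusions

This paper determines the exponent of the sample complexity of adversarially robust two-sample testing with $k$ modes. The factor $\sqrt d$ in $\ell_\infty$ attacks is unavoidable for every test, until a dimension-free landmark test takes over. The lower bound is realized by one TST-agnostic attack, and the upper bound by one certified test.

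Our results have limitations. The mass $\rho$ is fixed, the test knows $k$, $\delta$ and $\rho$, and the factor $k^{C/\log\log k}$ is large at practical sizes. The attack is a worst-case construction, and we do not claim that it or the statistic $G$ is computationally efficient. It remains open (a) to remove the subpolynomial gap and (b) to find the dependence on $\rho$ as $\rho\to0$.

## A. Notation Table

| Notation | Description |
|---|---|
| $k,\ r$ | Number and diameter of the modes |
| $\delta,\ \rho$ | Margin and mass of the difference |
| $\epsilon,\ \eta$ | Attack budget and its ratio to the margin |
| $D$ | The factor $d^{1/2-1/q}$ |
| $m,\ t,\ \ell$ | Batch size, block size and number of block sizes |
| $\psi$ | The quantity $\min\{m/k,1\}$ |
| $r_j,\ J$ | Landmark radii and their number |
| $\Gamma_l,\ \omega_l$ | Difference law and weight of cell type $l$ |
| $[x],\ \mathcal L(U)$ | Point mass at $x$ and law of $U$ |

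## B. Theoretical Analysis

### B.1. Proof of Lemma 1

For type 0, $\mathcal D_0^\times=\Gamma_0$, and two draws from the same measure coincide.

Let $l\ge1$. A $Q_c$-atom minus a $P_c$-atom has independent $\mathcal N(0,\sigma^22^{-l})$ entries on $S\cup S'$, so its law is $\Gamma_l$. The difference of two distinct atoms of the same measure has independent $\mathcal N(0,\sigma^22^{-(l-1)})$ entries on a uniform set of size $2^{l-1}$, so its law is $\Gamma_{l-1}$. Two draws pick the same atom with probability $1/M$. For either measure, therefore,

$$\omega_l\mathcal D_l^{=}=\frac{\omega_l}{M}[0]+\omega_l\Big(1-\frac1M\Big)\Gamma_{l-1}=(\omega_l-\omega_{l-1})[0]+\omega_{l-1}\Gamma_{l-1}.$$

Summing gives the two identities. Finally, the bound on the expected maximum of Gaussians and $2^L>d/2$ give

$$\mathbb E\|v\|_q\le\sigma2^{-L/2}\,2^{L/q}\sqrt{2\log2^{L+1}}\le2\sigma\sqrt M/D.\qquad\square$$

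### B.2. Proof of Theorem 2

Choose $\nu\in(0,1/100)$ small in terms of $\gamma$ and $\rho$. In this proof, $C$ depends only on $\nu$. Then choose $c_0$ small in terms of $\nu$, and finally $c$ small in terms of both. Set

$$\sigma=\frac\delta\nu,\qquad R=\frac{2\sigma}\nu,\qquad b=\frac M\nu,\qquad K=\lfloor\nu k\rfloor,\qquad p=\frac{c_0N}{bk}.$$

Since $N\le2k$, we have $bp\le2c_0$. Since $M\le3\log(2d)$, the assumption $1\le n\le cN/\log(2d)$ lets us make $Kp/n$, and hence $K$, larger than any prescribed constant.

**Step 1: Random cells.** We first work on the torus $(\mathbb R/R\mathbb Z)^d$ with the quotient $\ell_q$ distance. Centers $u$ are uniform on the torus.

A cell is a triple $(\lambda,P_c,Q_c)$. It emits a *configuration*, consisting of a multiset of $x$-points and a multiset of $y$-points. The $x$-points form a Poisson process of intensity $\lambda P_c$. The $y$-points form an independent Poisson process, of intensity $\lambda Q_c$ in the *alternative experiment* and $\lambda P_c$ in the *null experiment*.

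Draw $K$ independent cells. A cell has type $l$ with probability $\pi_l$, and then has intensity $\lambda_l$, where

$$\pi_0=\tfrac12,\quad\lambda_0=p,\qquad \pi_l=\frac{\omega_le^{2(b-1)p}}{2b^2}\le\frac2{b^2},\quad\lambda_l=bp\quad(1\le l\le L).$$

The remaining probability is assigned in Step 3. These choices give

$$\pi_l\lambda_l^2e^{-2\lambda_l}=\tfrac12\omega_lp^2e^{-2p},\qquad\sum_{l\ge1}\pi_l\lambda_l\le2\nu p,\qquad\sum_{l\ge1}2M\pi_l\le4\nu^2. \tag{1}$$

**Step 2: The difference between the experiments.** We claim that types $0,\dots,L$ contribute the measures

$$\mathsf C+\sum_{j\ge2}\beta_j\mathcal L(U_j)\qquad\text{and}\qquad\mathsf C+\sum_{j\ge2}\beta_j\mathcal L(V_j) \tag{2}$$

to the law of one configuration, in the alternative and null experiments respectively. Here $\mathsf C$ is a nonnegative measure. The configurations $U_j,V_j$ have $j$ points each and are coupled so that $V_j$ arises from $U_j$ by moving only $y$-points. If $\Delta_j$ is the largest displacement, then

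$$\beta_2\le2p^2,\quad\mathbb E\Delta_2\le\frac{2\sigma\sqrt M}{D},\qquad\beta_j\le\frac{2p(2bp)^{j-1}}{j!},\quad\mathbb E\Delta_j\le j\sigma\quad(j\ge3). \tag{3}$$

To prove this, note that the point counts have the same law in both experiments. Because $u$ is uniform, a single point is uniform. Likewise, the first of two points is uniform and independent of their difference. By Lemma 1, configurations with at most one point, or with two points of the same label, contribute equally to both experiments.

For one $x$-point and one $y$-point, combine (1) with the identities of Lemma 1. After removing the common part, we are left with mass $\beta_2=\frac12\omega_Lp^2e^{-2p}$ on $U_2=(u,u+v)$ and on $V_2=(u,u)$, where $v\sim\Gamma_L$.

For $j\ge3$, let $U_j$ be the alternative configuration conditioned on coming from one of these types and having $j$ points. Obtain $V_j$ by redrawing each $y$-point from $P_c$. Then

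$$\beta_j=\sum_l\pi_le^{-2\lambda_l}\frac{(2\lambda_l)^j}{j!},$$

which is bounded as in (3) because $\lambda_l\le bp$ and $\sum_l\pi_l\lambda_l\le p$. Given the type, the counts are independent of the atoms. So each displacement has law $\Gamma_l$, whose mean $\ell_q$ norm is at most its root mean square $\ell_2$ norm $\sigma$. This proves (2) and (3).

**Step 3: Reservoirs.** Put $s_j=\nu p\,30^{-j}$. Taking $60bp\le1$, we get from (3)

$$\beta_2/s_2\le Cp,\qquad\beta_j/s_j\le C(bp)^2/j!\quad(j\ge3). \tag{4}$$

Call $j=2$ *moving* if $\eta D\ge k^{-1/3}$. Call every $j\ge3$ *moving* if $\sqrt\eta\ge k^{-1/5}$. All other indices are *static*. We define a measure $\mu_j$ on $j$-point configurations, of total mass $|\mu_j|\le2s_j$.

For static $j$, set $\mu_j=s_j(\mathcal L(U_j)+\mathcal L(V_j))$.

For moving $j$, let $\tau=\max\{1,\lceil\Delta_j/\epsilon\rceil\}$. Interpolate linearly to get configurations $U_j=W_0,W_1,\dots,W_\tau=V_j$. Each step fixes the $x$-points and moves each $y$-point by at most $\epsilon$. Set

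$$\mu_j=\beta_j\,\mathbb E\sum_{i=1}^{\tau-1}[W_i],\qquad\text{so that}\qquad|\mu_j|\le\beta_j\,\mathbb E\Delta_j/\epsilon .$$

If $j=2$ is moving, then $bp\le2c_0\eta D$. By (3) and (4), $|\mu_2|/s_2\le Cp\sqrt M/(\eta D)\le Cc_0$. If $j\ge3$ is moving, then $bp\le2c_0\sqrt\eta$, so $|\mu_j|/s_j\le C(bp)^2/\eta\le Cc_0^2$. Both ratios are at most one for small $c_0$.

We now assign the remaining probability. With probability $e^{2j}|\mu_j|$, a cell is a *reservoir of order $j$*. Such a cell draws $W\sim\mu_j/|\mu_j|$, sets $\lambda=j$, and lets $P_c=Q_c$ be uniform on the $j$ points of $W$, counted with multiplicity. Since $e^2/30<1/4$,

$$\sum_{j\ge2}je^{2j}|\mu_j|\le\nu p. \tag{5}$$

By (1) and (5), the probabilities assigned so far sum to less than one. With the remaining probability the cell is empty, with $\lambda=0$.

Each point of $W$ emits independent Poisson(1) numbers of $x$-points and $y$-points. So the reservoir emits exactly $W$ with probability at least $e^{-2j}$. Reservoirs therefore contribute the same measure to both experiments, and this measure dominates $\sum_j\mu_j$.

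**Step 4: Moving the points.** For moving $j$, the alternative and null laws of a configuration contain, respectively, the components

$$\beta_j\mathcal L(U_j)+\mu_j=\beta_j\,\mathbb E\sum_{i=0}^{\tau-1}[W_i],\qquad\beta_j\mathcal L(V_j)+\mu_j=\beta_j\,\mathbb E\sum_{i=1}^{\tau}[W_i].$$

Couple these components by $W_i\mapsto W_{i+1}$, and leave the rest of the alternative law in place. Conditioning this coupling on its first coordinate gives a randomized map of configurations. It moves only $y$-points, each by at most $\epsilon$. Apply it independently to every cell.

The resulting law and the null law of one configuration are

$$\mathsf C'+\sum_{j\text{ static}}\big((s_j+\beta_j)\mathcal L(U_j)+s_j\mathcal L(V_j)\big)\quad\text{and}\quad\mathsf C'+\sum_{j\text{ static}}\big(s_j\mathcal L(U_j)+(s_j+\beta_j)\mathcal L(V_j)\big),$$

with a common $\mathsf C'\ge0$. These are mixtures of the same components. Their $\chi^2$ divergence is at most that of the mixing weights, hence at most $2\sum_{j\text{ static}}\beta_j^2/s_j$.

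If $j=2$ is static, then $bp\le2c_0k^{-1/3}$, and (4) gives $K\beta_2^2/s_2\le Ckp^3\le Cc_0^3$. If the indices $j\ge3$ are static, then $bp\le2c_0k^{-1/5}$, and $K\sum_{j\ge3}\beta_j^2/s_j\le Ckp(bp)^4\le Cc_0^5$.

Now use $\mathrm{KL}\le\chi^2$, additivity of KL over the cells, and Pinsker's inequality. For small $c_0$, the $K$ moved configurations are within total variation $\nu$ of the null experiment.

**Step 5: Distributions on $\mathbb R^d$.** Map a point $x$ of the $i$-th cell to

$$\big(\operatorname{dist}(x_1,R\mathbb Z),\dots,\operatorname{dist}(x_d,R\mathbb Z)\big)+iR\,e_1 .$$

This map is 1-Lipschitz, and the images of different cells are at least $R/2>\delta$ apart. Let $\Lambda$ be the sum of the intensities. Let $P$ and $Q$ be the images of $\sum\lambda P_c/\Lambda$ and $\sum\lambda Q_c/\Lambda$, with $P=Q=[0]$ if $\Lambda=0$.

Call a type-0 cell *visible* if the images of its two atoms are more than $\delta$ apart. These atoms differ in one coordinate, by an $\mathcal N(0,\sigma^2)$ amount. This amount has size at most $\delta$ with probability at most $\nu$. The segment between the two coordinates contains a multiple of $R/2$ with probability at most $2\sigma/R=\nu$. Hence a type-0 cell is visible with probability at least $1-2\nu$.

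Let $\mathcal E$ be the event that the following three statements hold.

- At least $K/3$ cells are visible. By Chebyshev's inequality, this fails with probability at most $12/K$.
- The other cells have total intensity at most $4\sqrt\nu Kp$. By (1) and (5), the mean is at most $4\nu Kp$, so this fails with probability at most $\sqrt\nu$.
- There are at most $k$ atoms in total. By (1) and (5), the mean is at most $2K$, so this fails with probability at most $2\nu$.

Thus $\Pr(\mathcal E)\ge1-4\sqrt\nu$. On $\mathcal E$, visible cells carry at least $1-12\sqrt\nu\ge\rho$ of the mass of $Q$. So $(P,Q)$ has both properties in the theorem.

**Step 6: Fixed sample size.** Given the cells, the total numbers of $x$-points and $y$-points are independent Poisson($\Lambda$) variables. If at least $K/3$ cells are visible, then $\Lambda\ge Kp/3\ge2n$. Hence both numbers are at least $n$, except with probability at most $12/K+24/(Kp)\le\nu$.

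When both are at least $n$, choose $n$ points of each label in uniformly random order. Call them $S_P$ and $S_Q$, and let $\tilde S_Q$ list the moved versions of the points of $S_Q$. Otherwise, draw $S_P\sim P^n$ and $S_Q\sim Q^n$ afresh and put $\tilde S_Q=S_Q$. Given $(P,Q)$, the pair $(S_P,S_Q)$ is benign.

Define the attack as the conditional law of $\tilde S_Q$ given $(S_P,S_Q)$. It is one-sided, has budget $\epsilon$, and depends on neither the test nor the realized $(P,Q)$.

In the null experiment, given the cells and sufficient counts, the selected points have law $P^n\otimes P^n$. By Step 4, any level-$\alpha$ test therefore rejects $(S_P,\tilde S_Q)$ with probability at most $\alpha+2\nu$. This probability is its power under the attack, averaged over $(P,Q)$. So some pair in $\mathcal E$ gives power at most $(\alpha+2\nu)/(1-4\sqrt\nu)\le\alpha+\gamma$. $\square$

### B.3. Proof of Proposition 1

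One coordinate of $h$ separates $x$ and $y$ with probability $\mathbb E\min\{1,|g|\,\|x-y\|_2/\delta\}$, where $g\sim\mathcal N(0,1)$. We have $\|\cdot\|_q\le\|\cdot\|_2\le D\|\cdot\|_q$ and $\mathbb E\min\{1,|g|\}>1/2$. Hence

$$\Pr(h(x)\ne h(y))\le\frac{\kappa D\|x-y\|_q}{\delta},\qquad\Pr(h(x)=h(y))\le\frac\rho{4k}\ \text{ if }\|x-y\|_q>\delta. \tag{6}$$

Let $A$ be the set of at most $k$ points from Definition 2. Let $p_v$ and $q_v$ be the masses of $h^{-1}(v)$ under $P$ and $Q$. By (6), a point outside $A^\delta$ hashes into $h(A)$ with probability at most $\rho/4$. Therefore

$$\mathbb E_h\sum_{v\in h(A)}(q_v-p_v)\ge3\rho/4 .$$

Call $v\in h(A)$ *good* if $q_v\ge\rho/(4k)$ and $q_v-p_v\ge\rho q_v/4$. The other values contribute at most $\rho/2$ to the sum, so $\mathbb E_h\sum_{v\text{ good}}q_v\ge\rho/4$.

Given $h$, the variables $o_I(v)$ and $o'_I(v)$ are independent with mean $e_t(v)=(1-p_v)^t-(1-q_v)^t$. Thus $\mathbb EH_t=\mathbb E_h\sum_ve_t(v)^2/t$.

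For good $v$, let $t$ be the largest power of two not exceeding $\min\{m,1/q_v\}$. Then $tq_v\ge\min\{mq_v,1/2\}\ge\rho\psi/4$, and

$$e_t(v)\ge t(q_v-p_v)(1-q_v)^{t-1}\ge\frac{t\rho q_v}{4e}.$$

So $e_t(v)^2/t\ge q_v\rho^3\psi/(64e^2)$. Summing gives $\sum_t\mathbb EH_t\ge\rho^4\psi/(256e^2)\ge\rho^4\psi/2000$. There are $\ell$ values of $t$. $\square$

### B.4. Proofs of Lemma 2 and Proposition 2

*Proof of Lemma 2.* Let $\mathcal R$ be the Borel set of revealing points. We may assume that the modes are disjoint. Remove $\mathcal R$ from each mode, and discard the remainders of $Q$-mass below $\rho/(8k)$. Let $A'$ be the union of the surviving remainders, and let $Q'$ be the restriction of $Q$ to $A'$. Then

$$Q(A')\ge Q(A)-Q(\mathcal R)-\rho/8. \tag{7}$$

Every $z\in A'$ has $Q'(B(z,r_J/2))\ge\rho/(8k)$. Since $z$ is not revealing,

$$(Q-P)f_{z,j}<\bar P(B(z,3r_j))/J\qquad\text{for all }j. \tag{8}$$

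We will combine the functions $f_{z,j}$ into an approximate indicator of $A'$.

*Regular scales.* Call $z\in A'$ *regular at $j$* if $\mu(B(z,3r_j))\le\sqrt J\,\mu(B(z,r_j/2))$ for both $\mu=Q'$ and $\mu=\bar P$. Since $3r_{j+1}\le r_j/2$, for either measure

$$\prod_{j=1}^J\frac{\mu(B(z,3r_j))}{\mu(B(z,r_j/2))}\le\frac{2}{\rho/(8k)}\le J^{J/8}.$$

Each factor is at least one, so at most $J/4$ factors exceed $\sqrt J$. Every $z\in A'$ is therefore regular at $J/2$ or more scales.

*Construction.* Start with $F_0=0$. For $j=1,\dots,J$, choose a maximal set $\mathcal Z_j$ of points regular at $j$ with pairwise distances greater than $2r_j$. It has at most one point per mode. Put

$$F_j=F_{j-1}+\sum_{z\in\mathcal Z_j}c_{z,j}f_{z,j},\qquad c_{z,j}=\inf_{B(z,r_j)}(1-F_{j-1}).$$

The balls $B(z,r_j)$ are disjoint, so $0\le F_{j-1}\le F_j\le1$. The added sum equals the maximum of its terms, so it is $1/r_j$-Lipschitz. Hence $F_{j-1}$ has Lipschitz constant at most $\sum_{i<j}1/r_i\le2\theta/r_j$. Writing $\varphi=(1-F_J-6\theta)_+$, we obtain $c_{z,j}\ge\varphi(x)$ for all $x\in B(z,2r_j)$.

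*Lower bound on $QF_J$.* The balls $B(z,2r_j)$, $z\in\mathcal Z_j$, cover all points regular at $j$. Also $f_{z,j}\ge1/2$ on $B(z,r_j/2)$. By regularity for $Q'$,

$$Q'(F_j-F_{j-1})\ge\frac1{2\sqrt J}\sum_{z\in\mathcal Z_j}c_{z,j}\,Q'(B(z,2r_j))\ge\frac1{2\sqrt J}\int_{\{\text{regular at }j\}}\varphi\,dQ' .$$

Summing over $j$ gives $1\ge Q'F_J\ge\frac{\sqrt J}4Q'\varphi$. Since $F_J\ge1-6\theta-\varphi$,

$$QF_J\ge Q'F_J\ge Q(A')-6\theta-4/\sqrt J .$$

*Upper bound on $QF_J$.* By (8) and regularity for $\bar P$, each $z\in\mathcal Z_j$ satisfies $(Q-P)f_{z,j}\le\frac2{\sqrt J}\bar Pf_{z,j}$. Hence $(Q-P)F_J\le\frac2{\sqrt J}\bar PF_J\le4/\sqrt J$. As $F_J$ vanishes outside $A^\delta$,

$$QF_J\le P(A^\delta)+4/\sqrt J .$$

Combining the two bounds with (7) gives $Q(\mathcal R)\ge\rho-\rho/8-6\theta-8/\sqrt J\ge\rho/2$. $\square$

*Proof of Proposition 2.* For a revealing point $z$, let $j$ be its first revealing scale and put $u=\bar P(B(z,3r_j))$. Let $t$ be the largest power of two with $t\le m$ and $(t-1)u\le1/J$. Then

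$$tu\ge\min\{mu,\,1/(2J)\}\ge\psi/(2J).$$

By Lemma 2, one pair $(t,j)$ is shared by a set $\mathcal R^*$ of revealing points with $g:=Q(\mathcal R^*)\ge\rho/(2J\ell)$. Fix this pair. The conditional mean of $a(z)$ given $Z$ is

$$\bar a(z)=\frac1{r_j}\int_0^{r_j}\Big[\big(1-P(B(z,s))\big)^t-\big(1-Q(B(z,s))\big)^t\Big]\,ds .$$

For $z\in\mathcal R^*$, the inequalities $tx-\binom t2x^2\le1-(1-x)^t\le tx$ give

$$\bar a(z)\ge t(Q-P)f_{z,j}-\binom t2u^2\ge\frac{tu}{2J}\ge\frac{\psi}{4J^2}.$$

By Chebyshev's inequality, at least $mg/2$ landmarks fall in $\mathcal R^*$, except with probability $4/(mg)$. A landmark at $z\in\mathcal R^*$ has $w(z)<1$ with probability at most $(t-1)u\le1/J$. By Markov's inequality, there are at most $mg/4$ such landmarks, except with probability $4/J$. Outside these two events,

$$\mathbb E[T_{t,j}\mid Z]=\frac1m\sum_{z\in Z}w(z)\bar a(z)^2\ge\frac g4\cdot\frac{\psi^2}{16J^4}\ge\frac{\rho\psi^2}{128J^5\ell}.\qquad\square$$

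### B.5. Proof of Theorem 3

**Effect of an attack.** Suppose that every point moves by at most $\eta\delta$, for any $\eta\ge0$. Then, deterministically,

$$|\Delta H_t|\le8\kappa D\eta,\qquad|\Delta T_{t,j}|\le10\,\theta^{-j}\eta,\qquad|\Delta G|\le4\eta. \tag{9}$$

For $H_t$, changing the hash of one point changes at most two products $o_I(v)o'_I(v)$, each by at most one. There are $4m$ points, and by (6) each changes its hash with probability at most $\kappa D\eta$.

For the other statistics, every distance changes by at most $2\eta\delta$. So $w$, $a$ and $a'$ change by at most $2$, $4$ and $4$ times $\theta^{-j}\eta$ respectively, and all three lie in $[-1,1]$. Each value of $f_S$ changes by at most $2\eta$. This proves (9).

**Concentration on benign pairs.** Replacing one point of $X,X',Y,Y'$ changes $H_t$ by at most $2/m$. The same holds for $T_{t,j}$, because within a block the balls $B(z,r_j)$ with $w(z)>0$ are disjoint. Given $Z$, McDiarmid's inequality bounds the probability of a deviation of more than $\xi$ in a given direction by

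$$e^{-m\xi^2/8}=\alpha/(3\ell J).$$

For each of the at most $m^k$ sets $S$, Hoeffding's inequality bounds the probability of a deviation of more than $\xi'$ in a given direction by $\alpha/(3m^k)$.

**Type I error.** If $P=Q$, all the conditional means are zero. A union bound and (9), applied with $\eta_0$, prove the first claim.

**Test power.** Let $(P,Q)\in\mathcal A_k(\epsilon)$. Make the modes disjoint, and collapse the $Q$-mass of each mode to one of its points. This gives $(P,Q^\circ)\in\mathcal A_k(0)$. The attacked data are pointwise within $2\epsilon$ of a benign pair from $(P,Q^\circ)$. We work with that pair and apply (9) with $2\eta$. Let $A$ be the set of collapsed modes.

Suppose first that $m\ge C_1k\log k$, for a large constant $C_1$. Let $S$ be the set of points of $A$ that appear in $Z$. Since $x(1-x)^m\le1/m$, we have $\mathbb E\,Q^\circ(A\setminus S)\le k/m$. So $(Q^\circ-P)f_S\ge3\rho/4$ with probability at least $1-\alpha/2$. With probability at least $1-\alpha$, the attacked value of $G$ is then at least $3\rho/4-\xi'-8\eta$. This exceeds its threshold, because $12\eta<\rho/2$ and $\xi'\le\rho/8$.

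Now suppose that $m<C_1k\log k$. By Propositions 1 and 2, concentration and (9), the power is at least $1-\alpha$ if either

$$\frac{\rho^4\psi}{2000\,\ell}>2\xi+24\kappa D\eta, \tag{10}$$

or

$$\frac{\rho\psi^2}{128J^5\ell}>2\xi+30\,\theta^{-J}\eta\qquad\text{and}\qquad\frac{8J\ell}{\rho m}\le\frac\alpha3. \tag{11}$$

Here $\psi\ge m/(C_1k\log k)$. Each of $\ell$, $\kappa$, $J$, $\theta^{-J}$ and $\xi\sqrt m$ is at most $k^{O(1/\log\log k)}$. Hence (10) holds once $m\ge k^{C/\log\log k}(k^{2/3}+k\eta D)$, and (11) holds once $m\ge k^{C/\log\log k}(k^{4/5}+k\sqrt\eta)$. Since $m>n/6$, the second claim follows.

Only the analysis of $H_t$ used the structure of $\mathbb R^d$, which gives the third claim. $\square$

### B.6. Proof of Theorem 4

**Upper bound.** For large $C$, the assumption gives $r\le r_J/2$. Proposition 2 then applies directly, without collapsing the modes. Condition (11) with $\eta=0$ holds for some $n\le k^{4/5+C/\log\log k}$.

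**Lower bound.** Let $d$ be the least power of two above $C_2(k\delta/r)^5$, for a large constant $C_2$. Run the construction of Appendix B.2 with $\gamma=1/4$, with margin $2\delta$, and with $N$ replaced by $k^{4/5}$. Treat every $j\ge3$ as static, set $\mu_2=0$, and move no points.

Before mapping to $\mathbb R^d$, convolve every $P_c$ and $Q_c$ with the law of $\zeta\sim\mathcal N(0,s^2\mathrm{Id})$ conditioned on $\|\zeta\|_\infty\le r/2$, where

$$s^2=\frac{r^2}{8\log(2dk/\nu)}.$$

Each atom becomes a set within distance $r/2$ of it. On $\mathcal E$, the supports are therefore covered by $k$ sets of diameter at most $r$, and $(P,Q)\in\mathcal A_k(r)$ with margin $\delta$.

The convolution adds independent noise to each emitted point. The conditioning event fails with probability at most $\nu/k$, and the expected number of points is at most $k$. Dropping the conditioning thus changes each experiment by at most $\nu$ in total variation.

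With unconditioned noise, the first point of $U_2$ or $V_2$ is uniform and independent of the difference. That difference has law $\mathcal N(0,(2s^2+\sigma^2/d)\,\mathrm{Id})$ for $U_2$ and $\mathcal N(0,2s^2\,\mathrm{Id})$ for $V_2$. The KL divergence between these laws is at most $\frac d4\big(\frac{\sigma^2}{2ds^2}\big)^2$, so their total variation distance is at most $\sigma^2/(s^2\sqrt d)$.

Replacing the component $U_2$ by $V_2$ in all cells therefore costs at most $k\sigma^2/(s^2\sqrt d)$, which is at most $\nu$ for large $C_2$. What remains are the static terms with $j\ge3$. They cost at most $\nu$ by Step 4, since adding noise cannot increase total variation.

The two experiments are thus within $4\nu$ of each other. As in Step 6, whenever $n\le ck^{4/5}/\log(2d)$, every level-$\alpha$ test has power at most $(\alpha+5\nu)/(1-4\sqrt\nu)<1-\alpha$ on some pair in $\mathcal E$. $\square$

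## C. Related Works

**Attacks on two-sample tests.** The perturbation model and the goal of a TST-agnostic attack are due to Xu et al. (2022). Their factor $\epsilon\sqrt d$ comes from a valid pointwise bound for Euclidean-Lipschitz kernels. Their Proposition 1 further asserts that the attack's effect on the squared maximum mean discrepancy (MMD) vanishes as $n$ grows. This cannot hold for fixed $\epsilon$, since the attacker can undo a translation of size $\epsilon$. We use none of their estimates, and our lower bound applies to all tests.

**Robust hypothesis tests.** Sharp results are known when an adversary replaces a fraction of the points arbitrarily. They cover discrete identity testing (Acharya et al., 2021), Gaussian mean testing (Canonne et al., 2023), and separation in the MMD of a fixed kernel (Schrab & Kim, 2025). We take the view of an attack as a transport between mixtures from Acharya et al., and shifting a threshold by a worst-case sensitivity from Schrab and Kim. Nietert et al. (2023) derive consistent robust TSTs from Wasserstein estimation. In comparison, our adversary moves every point slightly, so the geometry of the space enters the rate, and our test can need polynomially fewer samples than estimation.

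**Closeness testing.** The rate $k^{2/3}$, and the use of a heavy common part to mask collisions, go back to Batu et al. (2000), Valiant (2011) and Chan et al. (2014). For clusterable data in $\ell_1$, Do Ba et al. (2011) obtain $\tilde O(k^{2/3})$ with known centers and $\tilde O(k)$ with unknown centers. They allow cluster diameters to be a constant fraction of the separation, while our upper bound needs a fraction $k^{-o(1)}$. Diakonikolas et al. (2015) found the exponent $4/5$ for differences on $k$ intervals of the line, where pairs can also be made uninformative. Their problem has no margin and no attacker. With a margin, the line has the pair rate $k^{2/3}+k\eta$, and the triple rate emerges only in high dimension.

**Metric geometry and test statistics.** The telescoping in Lemma 1 is inspired by the double-simplex argument of Enflo (1969). The factor $d^{1/2-1/q}$ is the one familiar from metric cotype (Mendel & Naor, 2008). What we need, and what Lemma 1 supplies, is an exact identity between sampling laws with few atoms. Lemma 2 adapts the classical Vitali exhaustion for doubling measures (Heinonen, 2001) to measures with no doubling assumption. The landmark statistic combines nearest-neighbor comparisons (Schilling, 1986), features at test locations (Jitkrittum et al., 2016), and products of independent halves (Shekhar et al., 2022). Its weights $w$ give it dimension-free concentration while keeping it stable under attack.
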